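# Locally Private Stream Collection under Arbitrary Lag Bounds: The Minimax Error for ε ≤ 1, up to Absolute Constants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under local differential privacy (LDP), a data stream can be collected more accurately when it is known to be autocorrelated. The correlated Gaussian mechanism (CGM) of Bao, Yang, Xiao and Ding exploits one such piece of knowledge: a bound on the change between timestamps a fixed lag apart. An autocorrelation pattern, however, may supply bounds at many lags at once.

This paper determines the accuracy that any such stationary pattern permits. Suppose that $n$ users hold i.i.d. streams of $d$-dimensional items, each a window of a bounded two-sided sequence obeying the pattern. For $\epsilon\le1$, $\delta\le1/n$ and $n\epsilon^2\ge d$, we give a formula for the minimax per-timestamp mean squared error of estimating the mean stream. It is tight up to constants independent of the pattern, the number of lags, the stream length and the dimension. A non-interactive, real-time $\epsilon$-LDP mechanism attains it, and the lower bound covers all fully interactive, offline $(\epsilon,\delta)$-LDP protocols. The formula also describes the cost of optimally matching random timestamps. Proving this extends the Ajtai–Komlós–Tusnády matching theorem to every invariant metric on a finite abelian group.

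## 1 INTRODUCTION

Local differential privacy lets an untrusted aggregator learn population statistics from randomized reports. Streams are expensive to collect in this model, because one privacy budget must cover many updates. Bao et al. [2] showed that autocorrelation lowers the expense. If consecutive items differ by at most a small $C$, their mechanism CGM reduces the noise variance by a factor of about $4C$ on long streams. They also treat a single longer lag, and argue that CGM is optimal within a family of noise-reuse schemes.

This leaves two questions. First, how should several bounds be used together? An hourly reading may be close to those taken an hour, a day and a week earlier. Second, could a different kind of protocol do much better, using bias, interaction, or access to the whole stream?

We answer both questions for an arbitrary list of bounds $C_1,\dots,C_l$, one per lag, with no monotonicity assumption. The bounds define a metric on the timestamps. Put $N=\lfloor n\epsilon^2/d\rfloor$. In the model of Section 3, for $N\ge1$, $\epsilon\le1$ and $\delta\le1/n$, the following quantities agree up to absolute constants:

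1. the minimax root mean squared error at the worst timestamp;
2. a number $\Delta_N$ obtained from a convex program with at most $3l$ variables;
3. $N^{-1/2}$ plus the expected cost per pair of optimally matching two random samples of $N$ timestamps.

The upper bound comes from sampling timestamps and correlating the noise through a graph Laplacian. The difficult part is the lower bound. Convex duality supplies a random stream that obeys the bounds in mean square, whereas a hard instance must obey all of them simultaneously. Enforcing this by rescaling costs a factor $\log l$ in squared error. We avoid the loss by showing that, at the scales responsible for the error, the dual solution depends locally on at most 64 real coordinates, however many lags there are.

Section 2 gives background and Section 3 defines the problem. Section 4 presents the mechanism, and Section 5 proves its optimality. Section 6 works out examples, Section 7 reviews related work, and Section 8 concludes.

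## 2 PRELIMINARIES

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. The norm $\|\cdot\|$ is Euclidean. The nuclear norm $\|A\|_*$ is the sum of the singular values of $A$, and equals the maximum of $\operatorname{tr}(U^\top A)$ over contractions $U$.

### 2.1 Local Differential Privacy

A protocol runs for finitely many rounds. In each round, a user selected from the transcript appends a message computed from her input, her private randomness and the transcript. The transcript includes the aggregator's randomness.

**Definition 2.1.** A protocol satisfies *$(\epsilon,\delta)$-LDP* if its transcripts $\tau,\tau'$ on inputs differing in one user's entire stream satisfy $\Pr[\tau\in O]\le e^\epsilon\Pr[\tau'\in O]+\delta$ for every event $O$. When $\delta=0$, we write $\epsilon$-LDP.

The likelihood of a transcript factors over users, so independent inputs remain independent given the transcript. We also need the following bound, in the spirit of [3].

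**Lemma 2.2.** *Let $Z$ take finitely many values, and let the channel $Z\mapsto\tau$ be $(\epsilon,\delta)$-private with $\epsilon\le1$. If $s(Z)$ has mean zero, covariance at most $2I$ and norm at most $B$, then $\mathbb E\|\mathbb E[s(Z)\mid\tau]\|^2\lesssim\epsilon^2+\delta B^2$.*

*Proof.* Let $g_z$ be the density of $\tau$ given $Z=z$, relative to the marginal law of $\tau$. Let $\bar g_z$ be its truncation to $[e^{-\epsilon},e^\epsilon]$. Privacy gives $\mathbb E_\tau|g_z-\bar g_z|\le2\delta$. Write
$$\mathbb E[s\mid\tau]=\mathbb E_Z[s(Z)(\bar g_Z-1)]+\mathbb E_Z[s(Z)(g_Z-\bar g_Z)].$$
The first term has squared norm at most $2(e^\epsilon-1)^2$. The second has norm at most $B\eta$, where $\eta=\mathbb E_Z|g_Z-\bar g_Z|\le\mathbb E_Z|g_Z-1|\le2$. Finally, $\mathbb E\eta^2\le2\mathbb E\eta\le4\delta$. □

### 2.2 Invariant Metrics on Abelian Groups

Let $G$ be a finite abelian group with an invariant metric $D(s-t)\le1$. Write $\operatorname{vol}$ for its uniform probability measure and $\omega$ for its characters. Let
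$$\mathcal L=\{f:G\to[-\tfrac12,\tfrac12]\ :\ |f(s)-f(t)|\le D(s-t)\text{ for all }s,t\}.$$
A function satisfying these constraints on a subset extends to a member of $\mathcal L$, by McShane extension and truncation.

For an integer $N\ge1$, let $r_N$ be the least $r\ge0$ with $\operatorname{vol}\{D\le r\}\ge1/N$. Set $r_0=1$. Let $\kappa_N(\omega)$ be the average of $\omega$ over $\{D\le r_N\}$. It is real, and by Parseval's identity,
$$|\kappa_N(\omega)|\le1,\qquad\sum_\omega\kappa_N(\omega)^2\le N.\tag{1}$$

A probability vector $w$ on $G$ defines a Laplacian with eigenvalues
$$\lambda_w(\omega)=4w_0+\sum_{h\ne0}w_h\frac{|1-\omega(h)|^2}{D(h)^2}.$$
The central quantities of this paper are
$$S_N=\min_w\ \max_{\substack{0\le\beta\le1\\ \sum\beta_\omega\le N}}\ \sum_\omega\frac{\beta_\omega}{\lambda_w(\omega)},\qquad \Delta_N=r_N+\sqrt{S_N/N}.\tag{2}$$
The inner maximum sums the $N$ largest reciprocal eigenvalues, or all of them if $N\ge|G|$. It is convex in $w$. It is also at least $1/(4w_0)$, so every minimizer has $w_0>0$.

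## 3 PROBLEM SETTING

### 3.1 Problem Definition

A *pattern* is a public list $C_1,\dots,C_l\in(0,1]$. A stream $x_1,\dots,x_l\in\mathbb R^d$ is *admissible* if it is a window of a sequence $(x_t)_{t\in\mathbb Z}$ with
$$\|x_t\|\le\tfrac12,\qquad\|x_{t+h}-x_t\|\le C_h\qquad(t\in\mathbb Z,\ 1\le h\le l).$$
Thus the pattern also holds before and after collection. A value $C_h=1$ imposes nothing. Taking $C_1=C$ and all other bounds equal to 1 gives exactly the domain of [2], since such a stream can be continued by constants.

**Problem Definition.** *The $n$ users hold independent streams from an unknown distribution $P$ on admissible streams. With $\mu_t=\mathbb E_Px_t$, determine*
$$\mathcal R=\inf\ \sup_P\ \max_{1\le t\le l}\mathbb E\|\hat\mu_t-\mu_t\|^2,$$
*where the infimum is over all $(\epsilon,\delta)$-LDP protocols and all estimators.*

**The induced metric.** Let $D_{\mathbb Z}(t)$ be the least value of $\sum_iC_{h_i}$ over representations $t=\sum_i\pm h_i$ with $1\le h_i\le l$. Choose an integer $p\in[2l,3l]$ minimizing $D_{\mathbb Z}(p)$. The pattern induces the group $G=\mathbb Z_p$ with the metric
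$$D(t)=\min\Big\{1,\ \min_{k\in\mathbb Z}D_{\mathbb Z}(t+kp)\Big\}.\tag{3}$$

### 3.2 Naive Solutions

One approach is to run CGM with the most useful lag and discard the other bounds. Section 6 shows that this can lose an unbounded factor with just two lags.

Another is to treat the stream as one vector and calibrate noise to the best ellipsoid containing the domain [8, 14]. Finding that ellipsoid involves maximizing quadratic forms over the domain. For general polytopes, the standard relaxation of this task loses a logarithmic factor [13]. Moreover, the resulting mechanism is unbiased, which is wasteful when users are few.

## 4 FREE-FIELD MECHANISM

### 4.1 Rationale

Averaging the squared constraints with weights $w$ gives a quadratic inequality that every admissible stream satisfies. Its matrix is a Laplacian. The corresponding noise has the inverse Laplacian as its covariance, and is known as a Gaussian free field.

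We make two further choices. As in FAST [9], users report only at selected timestamps, here about $r_N$ apart in the metric $D$. To obtain pure LDP, we use a Gaussian form of the randomizer of Duchi, Jordan and Wainwright [4, 7], sampled one timestamp at a time.

### 4.2 Formalization

Fix a minimizer $w$ in (2), and write $\lambda=\lambda_w$ and $\kappa=\kappa_N$. By (1),
$$\sum_\omega\kappa(\omega)^2/\lambda(\omega)\le S_N.\tag{4}$$

**Lemma 4.1.** *Let $y:G\to\mathbb R^d$ be 1-Lipschitz with $\|y(t)\|\le\frac12$. For any points $t_i\in G$ and vectors $c_i\in\mathbb R^d$,*
$$\sum_i\langle c_i,y(t_i)\rangle\le r_N\sum_i\|c_i\|+\Big(\sum_\omega\frac{\kappa(\omega)^2}{\lambda(\omega)}\Big\|\sum_ic_i\omega(t_i)\Big\|^2\Big)^{1/2}.$$

*Proof.* Write $y=\sum_\omega\hat y(\omega)\omega$. Averaging over balls of radius $r_N$ changes each value by at most $r_N$, and produces $\sum_\omega\kappa(\omega)\hat y(\omega)\omega$. By Parseval's identity,
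$$\sum_\omega\lambda(\omega)\|\hat y(\omega)\|^2=4w_0\,\mathbb E_t\|y(t)\|^2+\sum_{h\ne0}w_h\frac{\mathbb E_t\|y(t+h)-y(t)\|^2}{D(h)^2}\le1.$$
Apply the Cauchy–Schwarz inequality. □

The next lemma explains the choice of $p$.

**Lemma 4.2.** *Every admissible stream agrees on $\{1,\dots,l\}$ with a function $y:\mathbb Z_p\to\mathbb R^d$ satisfying $\|y(t)\|\le\frac12$ and $\|y(s)-y(t)\|\le4D(s-t)$.*

*Proof.* Each $h\le l$ has a multiple in $[2l,3l]$. Hence $D_{\mathbb Z}(p)\le3lC_h/h$.

Let $X(t,\cdot)$ be the piecewise linear interpolation of $k\mapsto x_{t-kp}$. It is $D_{\mathbb Z}(p)$-Lipschitz. Let $u:\mathbb R\to\mathbb R$ vanish on $[0,l]$, rise linearly to 1 on $[l,p]$, and satisfy $u(t+p)=u(t)+1$. It is $(1/l)$-Lipschitz.

Put $y(t)=X(t,u(t))$. This function is $p$-periodic, has norm at most $\frac12$, and equals $x_t$ on the window. For $h\le l$,
$$\|y(t+h)-y(t)\|\le C_h+(h/l)D_{\mathbb Z}(p)\le4C_h.$$
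The claim follows from (3). □

### 4.3 Applying the Mechanism to Streaming Data Collection

Scan $1,\dots,l$, and put $t$ in a set $T$ if its distance from every earlier member exceeds $2r_N$. The balls of radius $r_N$ around the members are disjoint, so $|T|\le N$. For $s,t\in T$, define
$$\Sigma_{st}=32\Big(\sum_\omega\frac{\kappa(\omega)^2}{\lambda(\omega)}\omega(s-t)+Nr_N^2\,\mathbf 1_{s=t}\Big).$$
This real matrix is positive definite, since either $r_N>0$ or $\kappa\equiv1$. Write $\Sigma=LL^\top$ with $L$ lower triangular.

Let $\gamma=\tanh(\epsilon/2)$. For a vector $v$ of any dimension with $\|v\|\le1$, define the density
$$Q_v(y)=\phi(y)\Big(1+\gamma\,\mathbb E_g\operatorname{sign}\big(\langle v,y\rangle+\sqrt{1-\|v\|^2}\,g\big)\Big),$$
where $\phi$ is the standard Gaussian density and $g\sim\mathcal N(0,1)$.

**Algorithm 1: Free-field mechanism.** At each $t\in T$, every user performs the following steps. Sums range over $s\in T$ with $s\le t$.

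1. Set $v_t=\sum_s(L^{-1})_{ts}x_s$. If this would make $\sum_s\|v_s\|^2>1$, set $v_t=0$.
2. Draw $Y_t\in\mathbb R^d$ from its conditional law under $Q_{v_{\le t}}$, given the earlier $Y_s$.
3. Report $x_t^*=\sqrt{\pi/2}\,\gamma^{-1}\sum_sL_{ts}Y_s$.

At any time $t\le l$, the aggregator picks $s\in T$ with $s\le t$ and $D(t-s)\le2r_N$. It outputs the average of the reports made at time $s$.

**Lemma 4.3.** *Let $0<\epsilon\le1$ and $N=\lfloor n\epsilon^2/d\rfloor\ge1$. Algorithm 1 is $\epsilon$-LDP on all inputs. For admissible streams, its mean squared error is $O(\Delta_N^2)$ at every timestamp.*

*Proof.* Integrating the later coordinates out of $Q_v$ gives $Q_{v_{\le t}}$, because their Gaussian contribution merges with $g$. Hence the complete vector $Y$ has density $Q_v$. This density lies between $(1-\gamma)\phi$ and $(1+\gamma)\phi$, and $(1+\gamma)/(1-\gamma)=e^\epsilon$. Privacy follows.

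For an admissible stream, apply Lemma 4.1 to $y/4$, with $y$ from Lemma 4.2. Using $|T|\le N$, we obtain
$$\sum_{t\in T}\langle c_t,x_t\rangle\le\Big(\sum_{s,t\in T}\Sigma_{st}\langle c_s,c_t\rangle\Big)^{1/2}\quad\text{for all }(c_t).$$
By duality, the unmodified vector $v$ has norm at most 1. Thus Step 1 never resets $v_t$.

We have $\mathbb EY=\gamma\sqrt{2/\pi}\,v$. Also $\mathbb EYY^\top=I$, because $Q_v-\phi$ is odd. Therefore $x_t^*$ is unbiased, and (4) gives
$$\mathbb E\|x_t^*\|^2=\frac{\pi d\,\Sigma_{tt}}{2\gamma^2}\lesssim\frac{d(S_N+Nr_N^2)}{\epsilon^2}.\tag{5}$$
The average of $n$ reports has variance $O(\Delta_N^2)$. Using time $s$ in place of $t$ adds a bias of at most $8r_N$. □

## 5 THEORETICAL ANALYSIS

### 5.1 Main Result

**Theorem 5.1.** *Fix any pattern, and define $\Delta_N$ by (2) and (3). Let $0<\epsilon\le1$, $0\le\delta\le1/n$ and $N=\lfloor n\epsilon^2/d\rfloor\ge1$. Then*
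$$\mathcal R\asymp\Delta_N^2,$$
*and Algorithm 1 attains this rate. If $N\ge c_0l$ for a sufficiently large absolute constant $c_0$, the same holds with the maximum over timestamps replaced by their average.*

For unbiased mechanisms, this also determines the per-user objective of [2].

**Corollary 5.2.** *For $0<\epsilon\le1$, the infimum of $\sup_x\frac1l\sum_t\mathbb E\|x_t^*-x_t\|^2$ over unbiased $\epsilon$-LDP mechanisms on admissible streams is $\asymp dS_p/\epsilon^2$.*

The formula has a geometric meaning. For independent uniform points $t_1,\dots,t_N,t_1',\dots,t_N'$ of $G$, let
$$W_N=\mathbb E\min_{\text{permutations }\sigma}\frac1N\sum_iD(t_i-t'_{\sigma(i)}).$$

**Theorem 5.3.** *For every finite abelian group, every invariant metric $D\le1$ and every $N\ge1$, we have $W_N+N^{-1/2}\asymp\Delta_N$.*

Both theorems rest on one construction.

**Proposition 5.4.** *For $G,D,N$ as in Theorem 5.3, there are an integer $m\lesssim N$, functions $f_z\in\mathcal L$ indexed by $z\in\{\pm1\}^m$, and a probability measure $\nu$ on $G$ with the following property. For uniform $z$, the operator $A:\mathbb R^m\to L^2(\nu)$ with columns $\mathbb E[z_if_z]$ satisfies*
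$$\|A\|_*\gtrsim\sqrt N\,\Delta_N.$$
*If $N/|G|$ exceeds an absolute constant, $\nu$ can be taken uniform.*

### 5.2 Proof of Theorem 5.1

Lemma 4.3 gives the upper bound. For the lower bound, we combine Proposition 5.4 with the van Trees argument [11].

For $Z=(z^1,\dots,z^d)\in\{\pm1\}^{md}$, let $x(Z)=d^{-1/2}(f_{z^1},\dots,f_{z^d})$. As a $p$-periodic sequence, it obeys the pattern. Run a given protocol on three consecutive windows, with $n$ fresh users for each. The windows cover $\mathbb Z_p$, so we obtain a protocol with $3n$ users that estimates the mean on all of $G$.

Draw $\theta\in[-\frac12,\frac12]^{md}$ from the density $\Pi(\theta)=\prod_i2\cos^2(\pi\theta_i)$. Given $\theta$, each user $k$ independently draws a vector $Z_k$ of independent signs with mean $\theta$. The score of one such vector $Z$ has coordinates $s_i(Z)=Z_i/(1+\theta_iZ_i)$. They are independent and centered, with $|s_i|\le2$ and variance at most $4/3$.

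The mean $\mu(\theta)=\mathbb E_\theta x(Z)\in L^2(\nu;\mathbb R^d)$ is multilinear in $\theta$. Its derivative, averaged over $\Pi$, is therefore its derivative at zero, namely $d^{-1/2}A^{\oplus d}$. Let $U$ be a contraction attaining the nuclear norm of this operator, and put
$$\zeta=\nabla\log\Pi(\theta)+\sum_k\mathbb E[s(Z_k)\mid\theta,\tau].$$
Then
$$\mathbb E\langle\hat\mu-\mu(\theta),U\zeta\rangle=\sqrt d\,\|A\|_*.\tag{6}$$
To verify (6), remove the conditional expectations, which is allowed because $\hat\mu-\mu(\theta)$ depends only on $(\theta,\tau)$. Then integrate by parts in $\theta$. The density $\Pi$ vanishes on the boundary, and the law of $\tau$ given the $Z_k$ does not depend on $\theta$.

The summands of $\zeta$ are orthogonal. Indeed, the user terms are centered given $\theta$. By conditional independence, the inner product of two user terms has expectation $\mathbb E\langle s(Z_k),s(Z_{k'})\rangle=0$. Given $\theta$, each channel $Z_k\mapsto\tau$ is $(\epsilon,\delta)$-private. Lemma 2.2 yields
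$$\mathbb E\|\zeta\|^2\lesssim md+n(\epsilon^2+\delta md)\lesssim dN.$$
By (6) and Cauchy–Schwarz,
$$\mathbb E\|\hat\mu-\mu(\theta)\|_{L^2(\nu)}^2\gtrsim\|A\|_*^2/N\gtrsim\Delta_N^2.$$
The left side is at most the original protocol's worst per-timestamp error. If $\nu$ is uniform, it is also at most $3l/p\le3/2$ times that protocol's worst time-averaged error. □

*Proof of Corollary 5.2.* Run the user's part of Algorithm 1 with $N=p$. Then $r_N=0$, every timestamp is reported, and (5) gives the upper bound.

Conversely, suppose an unbiased mechanism has objective value $H$. Averaging $n$ reports gives time-averaged error at most $(H+\frac14)/n$. For large $n$, Theorem 5.1 implies $H+\frac14\gtrsim dS_p/\epsilon^2$. Also $H\ge e^{-1}$, by privacy and unbiasedness applied to two constant streams at distance 1. □

### 5.3 Proof of Proposition 5.4

Fix $b=1/40$ and $\eta=b^2/32$. Fix a power of two $q\ge2$ such that $(1-\eta)^{2q-2}\le1/(16q^3)$, and put $\Lambda=8q^3$. These are absolute constants.

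**The dual solution.** Let $w$ minimize (2). The subgradients of the inner maximum are the gradients of $\sum\beta_\omega/\lambda_w(\omega)$ at maximizers $\beta$. Hence, for some maximizer $\beta$, the derivative from $w$ toward every vertex of the simplex is nonnegative. With $a(\omega)=1/(\lambda_w(\omega)\sqrt{S_N})$, these conditions read
$$\sum_\omega\beta_\omega a(\omega)^2\le\tfrac14,\qquad D_a(h)^2:=\sum_\omega\beta_\omega a(\omega)^2|1-\omega(h)|^2\le D(h)^2.\tag{7}$$
Moreover, $\sum_\omega\beta_\omega a(\omega)=\sqrt{S_N}$.

The trivial character $\mathbf 1$ maximizes $a$. For $j\ge0$, let
$$a_j=4^{-j}a(\mathbf 1),\qquad B_j=\{\omega:a(\omega)\ge a_j\},\qquad n_j=\min(|B_j|,N).$$
Since $\beta$ is a maximizer, $\sum_{B_j}\beta_\omega=n_j$. It follows that $\sqrt{S_N}\le4\sum_ja_jn_j$.

Each $B_j$ is closed under inversion. The inequality $|1-\omega\omega'|\le|1-\omega|+|1-\omega'|$ gives $\lambda_w(\omega\omega')\le2\lambda_w(\omega)+2\lambda_w(\omega')$. Consequently,
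$$B_jB_j\subseteq B_{j+1}.\tag{8}$$

**Choice of levels.** Call $j$ *good* if $n_{j+i}\le8^in_j$ for all $i\ge0$. For any $j$, an index $j'\ge j$ maximizing $8^{-j'}n_{j'}$ is good, and $a_jn_j\le2^{j-j'}a_{j'}n_{j'}$. Thus good levels carry at least half of $\sum_ja_jn_j$.

Among good levels with the same value of $\lfloor\log_2n_j\rfloor$, keep only the first. The others contribute at most $2/3$ as much as the first. Hence $\sqrt{S_N}\le16\sum_{j\text{ kept}}a_jn_j$.

Let $J$ consist of the kept levels with $n_j<N/\Lambda$, and put
$$V=\sum_{j\in J}a_jn_j,\qquad k=\lfloor N/(4\Lambda)\rfloor.$$
We claim that
$$\sqrt N\,\Delta_N\lesssim V+\sqrt N\,r_k.\tag{9}$$
Let $j$ be the first kept level outside $J$, if there is one. Then $n_j\ge N/\Lambda\ge4k$. When $k\ge1$, average (7) over the ball of radius $r_k$ and use (1):
$$r_k^2\ge2a_j^2\sum_{B_j}\beta_\omega(1-\kappa_k(\omega))\ge2a_j^2\big(n_j-\sqrt{n_jk}\big)\ge a_j^2n_j.$$
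When $k=0$, the same conclusion follows from the first inequality of (7). The kept levels outside $J$ therefore contribute at most $\frac43a_jN\lesssim\sqrt N r_k$. Since $r_N\le r_k$, this proves (9).

The second term of (9) is easy to realize. Assume $r_k>0$. There are $k+1$ points at mutual distance at least $r_k$, because for $k\ge1$ open balls of that radius have volume below $1/k$. Assign them the values $z_ir_k/2$, extend to $\mathcal L$, and let $\nu$ be uniform on them. Then $\|A\|_*=r_k\sqrt{k+1}/2\gtrsim\sqrt N r_k$.

It remains to achieve $\|A\|_*\gtrsim V$ with $\nu$ uniform on $G$. This also proves the last assertion of the proposition: if $N>\Lambda|G|$, then $r_N=0$ and every kept level belongs to $J$.

**Geometry of one level.** For $j\in J$ and $8^i\le\Lambda$, we have $n_{j+i}<N$. Thus $|B_{j+i}|=n_{j+i}\le8^in_j$, and $\beta=1$ on $B_{j+i}$. Define
$$\Phi_j(t)=\frac{(\omega(t))_{\omega\in B_{j+1}}}{\sqrt{n_{j+1}}},\qquad\rho_j(s-t)=\|\Phi_j(s)-\Phi_j(t)\|,\qquad\alpha_j=a_j\sqrt{n_j}.$$
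By (7) and goodness, for $j\le j'$ in $J$,
$$\alpha_j\le\tfrac12,\qquad\alpha_j\rho_j\le4D_a,\qquad\alpha_{j'}\le2^{-(j'-j)/2}\alpha_j.\tag{10}$$

**Lemma 5.5.** *For $j\in J$, we have $\operatorname{vol}\{\rho_j\le2b\}\le4/n_j$ and $\operatorname{vol}\{\rho_j\le b/2\}\ge1/(4\Lambda n_j)$.*

*Proof.* The real function $\chi=1-\rho_j^2/2$ is the average of the characters in $B_{j+1}$. Hence $\mathbb E\chi^2\le1/n_j$. Since $\chi\ge\frac12$ on $\{\rho_j\le2b\}$, the first bound follows.

By (8), the spectrum of $\chi^q$ lies in $B_{j+1+\log_2q}$, which has at most $\Lambda n_j$ elements. Its Fourier coefficients sum to 1. Therefore
$$\frac1{\Lambda n_j}\le\mathbb E\chi^{2q}\le\operatorname{vol}\{|\chi|\ge1-\eta\}+\frac{(1-\eta)^{2q-2}}{n_j}.$$
So one of the two sets $\{\pm\chi\ge1-\eta\}$ has volume at least $1/(4\Lambda n_j)$. On that set, $\|\Phi_j(t)\mp\Phi_j(0)\|\le b/4$. Its $\rho_j$-diameter is at most $b/2$, so a translate of it lies in $\{\rho_j\le b/2\}$. □

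The next lemma removes all dependence on the number of lags. It uses Ruzsa's covering argument, and is a form of the principle that small doubling bounds Freiman dimension [16].

**Lemma 5.6.** *Let $j\in J$. If $\rho_j(s)\le2b$, the vector $\xi_s=(\arg\omega(s))_{\omega\in B_j}$ satisfies $\|\xi_s\|_\infty\le\frac12$. These vectors span a space $E_j$ of dimension at most 64.*

*Proof.* For $\omega\in B_j$, inclusion (8) gives
$$n_j|1-\omega(s)|^2=\sum_{\omega'\in B_j}|\omega'(s)-(\omega\omega')(s)|^2\le4n_{j+1}\rho_j(s)^2\le32n_j\rho_j(s)^2.$$
Thus $|\arg\omega(s)|\le\frac\pi2\sqrt{32}/20<\frac12$.

Choose a maximal subset $X$ of the product set $B_j^3$ whose translates $xB_j$ are disjoint. They lie in $B_{j+2}$, so $|X|\le64$. Maximality gives $B_j^3\subseteq XB_j^2$. For each $x\in X$, fix a factorization $x=\omega_1\omega_2\omega_3$ in $B_j$, and set $T_x(\xi)=\xi(\omega_1)+\xi(\omega_2)+\xi(\omega_3)$.

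Given $\omega\in B_j$, write $\omega^3=x\omega'\omega''$ with $x\in X$ and $\omega',\omega''\in B_j$. For each $\xi=\xi_s$, the number
$$3\xi(\omega)-T_x(\xi)-\xi(\omega')-\xi(\omega'')$$
is a multiple of $2\pi$ with absolute value at most 4. It is therefore zero, and by linearity it is zero for all $\xi\in E_j$. If every $T_x$ vanishes at some $\xi\in E_j$, then $3\|\xi\|_\infty\le2\|\xi\|_\infty$, so $\xi=0$. Hence $\dim E_j\le|X|$. □

**The random function.** For $j\in J$, take a maximal set $\mathcal U_j\subseteq G$ with mutual $\rho_j$-distances greater than $2b$. Lemma 5.5 gives
$$n_j/4\le|\mathcal U_j|\le4\Lambda n_j.$$
The $n_j$ lie in distinct dyadic ranges, so $m=\sum_{j\in J}|\mathcal U_j|\lesssim N$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,b^2/4]$ and to 0 on $[b^2,\infty)$. For $u\in\mathcal U_j$, define the bump
$$\psi_{j,u}(t)=\alpha_j\varphi\big(\|\Phi_j(t)-\Phi_j(u)\|^2\big).$$
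Bumps of one level have disjoint supports. As in the argument of Ajtai, Komlós and Tusnády [1], we add bumps with independent random signs $z_{j,u}$, omitting them where the function is already steep. Processing $J$ in increasing order, put
$$f_j=\sum_{u\in\mathcal U_j}z_{j,u}I_{j,u}\psi_{j,u},\qquad f_{<j}=\sum_{i\in J,\ i<j}f_i,\qquad f=\sum_{j\in J}f_j.$$
Here $I_{j,u}$ is the indicator of the event that
$$|f_{<j}(s)-f_{<j}(t)|\le KD_a(s-t)\quad\text{whenever }\rho_j(s-u),\ \rho_j(t-u)\le2b.\tag{11}$$
It depends only on signs of earlier levels. Consequently, the coefficients $z_{j,u}I_{j,u}$ are orthogonal random variables, and
$$\mathbb E[z_{j,u}f]=\Pr[I_{j,u}=1]\,\psi_{j,u}.\tag{12}$$

**Lemma 5.7.** *For a sufficiently large absolute constant $K$, we have $\Pr[I_{j,u}=1]\ge\frac12$ for all $j,u$.*

*Proof.* Fix $j$ and $u$. For $i<j$ in $J$, $u'\in\mathcal U_i$ and $\xi\in E_j$, define
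$$R_{i,u'}(\xi)=\frac1{n_{i+1}}\sum_{\omega\in B_{i+1}}\big|\omega(u)e^{\mathrm i\xi(\omega)}-\omega(u')\big|^2,\qquad F_{i,u'}=\alpha_i\,\varphi\circ R_{i,u'}.$$
This makes sense because $B_{i+1}\subseteq B_j$. The smooth function $F=\sum_{i,u'}z_{i,u'}I_{i,u'}F_{i,u'}$ satisfies $f_{<j}(u+s)=F(\xi_s)$ whenever $\rho_j(s)\le2b$. If $E_j=\{0\}$, then (11) is automatic, so assume otherwise.

Give $E_j$ the Euclidean norm $|\xi|_a^2=\sum_{B_j}a(\omega)^2\xi(\omega)^2$. Since $\|\xi_s-\xi_t\|_\infty\le1$ and $\beta=1$ on $B_j$,
$$|\xi_s-\xi_t|_a\le\tfrac\pi2D_a(s-t).\tag{13}$$
Among the vectors $\xi_s$, choose a basis $(e_\iota)$ of maximal absolute determinant. By Cramer's rule, every $\xi_s$ lies in the box $\Omega=\{\sum_\iota\theta_\iota e_\iota:|\theta_\iota|\le1\}$. For a set $H$ of basis indices, let $\partial_H$ differentiate once along each corresponding $e_\iota$.

Let $v\in E_j$. Since $\|e_\iota\|_\infty\le\frac12$, direct differentiation gives
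$$|\partial_HR_{i,u'}|\le4,\qquad|\partial_H\partial_vR_{i,u'}|\le2\Big(\frac1{n_{i+1}}\sum_{B_{i+1}}v(\omega)^2\Big)^{1/2}.$$
As $|H|\le64$, the chain rule expresses $\partial_H\partial_vF_{i,u'}$ as a bounded number of products. Each product has exactly one factor involving $\partial_v$. Thus
$$|\partial_H\partial_vF_{i,u'}|^2\lesssim a_i^2\sum_{B_{i+1}}v(\omega)^2.$$
At a given $\xi$, at most one center $u'$ per level has $R_{i,u'}(\xi)\le b^2$. The other functions $F_{i,u'}$ vanish near $\xi$. Orthogonality of the coefficients now gives
$$\mathbb E|\partial_H\partial_vF(\xi)|^2\lesssim\sum_{\omega\in B_j}v(\omega)^2\sum_{i:\,a_i\le4a(\omega)}a_i^2\lesssim|v|_a^2.\tag{14}$$
The constants do not depend on $K$.

Every smooth $g$ on $[-1,1]$ satisfies $\sup|g|\le\int|g|+\int|g'|$. Applying this in each coordinate yields
$$\sup_\Omega|\partial_vF|\le\sum_H\int_{[-1,1]^{\dim E_j}}\Big|\partial_H\partial_vF\Big(\sum_\iota\theta_\iota e_\iota\Big)\Big|\,d\theta.$$
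By (14) and the dimension bound, $\mathbb E\sup_\Omega|\partial_vF|^2\lesssim|v|_a^2$. Sum this over an $|\cdot|_a$-orthonormal basis. The Lipschitz constant of $F$ on the convex set $\Omega$ then has second moment $O(1)$. Inequality (13) and Markov's inequality complete the proof. □

**Lemma 5.8.** *There is an absolute constant $c>0$ such that $cf\in\mathcal L$ for every choice of signs.*

*Proof.* By (10), $|f|\le\sum_{j\in J}\alpha_j\lesssim1$. Fix $s,t$, and let $j^*$ be the first level of $J$ with $\rho_{j^*}(s-t)>b$, or $\infty$ if there is none. When $j^*$ is finite, (10) gives
$$\sum_{j\ge j^*}|f_j(s)-f_j(t)|\lesssim\alpha_{j^*}\le4D_a(s-t)/b.$$
Let $j$ be the last level before $j^*$ with $f_j(s)\ne f_j(t)$. If there is none, we are done. Otherwise, one of $s,t$ is within $\rho_j$-distance $b$ of a center $u$ with $I_{j,u}=1$, and both are within $2b$. Thus (11) bounds the combined contribution of all earlier levels by $KD_a(s-t)$.

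At level $j$, at most two bumps contribute, so $|f_j(s)-f_j(t)|\lesssim\alpha_j\rho_j(s-t)\le4D_a(s-t)$. Finally, $D_a\le D$. □

**The nuclear norm.** Suppose an operator $A$ has, for each $j\in J$, a set of $k_j$ mutually orthogonal columns of norm at least $\sigma a_j$. Then at least $k_j$ of its singular values are $\sigma a_j$ or larger. Integrating their counting function over the disjoint intervals $(\sigma a_j/4,\sigma a_j]$ gives
$$\|A\|_*\ge\tfrac34\sigma\sum_{j\in J}a_jk_j.\tag{15}$$
Take $f_z=cf$ and $\nu=\operatorname{vol}$. By (12) and Lemmas 5.5 and 5.7, level $j$ supplies at least $n_j/4$ disjointly supported columns. Each has norm $\gtrsim\alpha_j/\sqrt{n_j}=a_j$. Hence $\|A\|_*\gtrsim V$, which proves Proposition 5.4. □

### 5.4 Proof of Theorem 5.3

For independent uniform signs $\varepsilon_i$, let
$$M_N=\mathbb E\sup_{f\in\mathcal L}\sum_{i\le N}\varepsilon_if(t_i).$$
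This is nondecreasing in $N$, and constant functions show that $M_N\gtrsim\sqrt N$. Since $D\le1$, every 1-Lipschitz function differs from a member of $\mathcal L$ by a constant. Kantorovich duality and symmetrization therefore give
$$M_N-\tfrac12\sqrt N\le NW_N\le2M_N.$$
It suffices to prove $M_N\asymp N\Delta_N$. Lemma 4.1 and (4) imply
$$M_{N'}\le N'r_N+\sqrt{N'S_N}\le\sqrt{N'N}\,\Delta_N\qquad(0\le N'\le N),\tag{16}$$
which includes the upper bound. For the lower bound, we treat the two terms of (9).

**The radius term.** If $k\ge1$, each of $k$ samples is at distance at least $r_k$ from the others with probability at least $(1-1/k)^{k-1}\ge1/e$. Assign the value $\varepsilon_ir_k/2$ to these isolated samples and zero to the rest. This gives $M_N\ge M_k\gtrsim kr_k\gtrsim Nr_k$. If $k=0$, then $N<4\Lambda$, and again $M_N\gtrsim Nr_k$.

**The term $V$.** Let $\Gamma_N$ be defined like $M_N$, with standard Gaussians $g_i$ in place of the signs. Condition on the sample, and let $A$ be the $N\times m$ matrix with entries $\mathbb E[z_{j,u}\,cf(t_i)]$.

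The number of samples within $\rho_j$-distance $b/2$ of $u$ is binomial, with mean at least $N/(4\Lambda n_j)\ge\frac14$. By the Paley–Zygmund inequality, it reaches half its mean with probability at least $1/20$. In that event, column $(j,u)$ has norm $\gtrsim a_j\sqrt N$. Taking expectations in (15) gives $\mathbb E\|A\|_*\gtrsim\sqrt N\,V$.

Let $U$ be a contraction attaining $\|A\|_*$. Realize $g=Ug'+(I-UU^\top)^{1/2}g''$ with independent standard Gaussian vectors $g',g''$, and use the signs $z=\operatorname{sign}(g')$ to build $f$. Since $\mathbb E[g\mid z]=\sqrt{2/\pi}\,Uz$,
$$\Gamma_N\ge\sqrt{2/\pi}\;\mathbb E\|A\|_*\gtrsim\sqrt N\,V.$$
Together with (9), this proves $N\Delta_N\lesssim\Gamma_N+M_N$.

Finally, write $g_i=\varepsilon_i\int_0^\infty\mathbf 1_{|g_i|>u}\,du$. Use monotonicity of $M_N$ for $u\le u_0$, and (16) with Jensen's inequality for $u>u_0$. We get
$$\Gamma_N\le u_0M_N+N\Delta_N\int_{u_0}^\infty\sqrt{\Pr[|g_1|>u]}\,du.$$
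For a large absolute constant $u_0$, the last term can be absorbed. Hence $N\Delta_N\lesssim M_N$. □

## 6 EXAMPLES

We evaluate Theorem 5.1 for three patterns, assuming also that $N\ge3l$. Then $\mathcal R\asymp dS_p/(n\epsilon^2)$. Write $\omega_k(t)=e^{2\pi\mathrm ikt/p}$ for $|k|\le p/2$.

For every $w$, the triangle inequality gives
$$\lambda_w(\omega)\le\bar\lambda(\omega):=\max\Big\{4,\ \max_h|1-\omega(h)|^2/C_h^2\Big\}.$$
If at most two lags are constrained, equal weights on 0 and those lags give $\lambda_w\ge\bar\lambda/3$. In that case, $S_p\asymp\sum_\omega1/\bar\lambda(\omega)$.

**One lag.** If only $C_1=C\in[1/l,\frac12]$ is given, then $S_p\asymp lC$. So the order-$C$ saving of CGM is the best possible, even for biased and interactive protocols.

**Two lags.** Suppose $C_1=C_h=C\le\frac12$, where $1/C\le h\le lC$. For $C\le s\le\frac12$, there are $\asymp ps^2$ frequencies $k$ with both $k/p$ and $hk/p$ within $s$ of an integer. Indeed, they occupy $\asymp hs$ arcs with $\asymp ps/h$ frequencies each. Summing over dyadic $s$ gives
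$$S_p\asymp lC^2\log(1/C).$$
Either bound alone gives $S_p\asymp lC$. A second periodicity therefore multiplies the error by a further factor of order $C\log(1/C)$.

**All lags.** Let $C_h=\sqrt{h/l}$ for all $h$, with $l\ge2$. Put half the weight on 0 and spread the rest over dyadic lags. Then $\lambda_w(\omega_k)\gtrsim|k|/\log l$, so $S_p\lesssim\log^2l$. Conversely, every $w$ satisfies $\sum_{k\ne0}\lambda_w(\omega_k)/k^2\lesssim1$. Cauchy–Schwarz gives $S_p\gtrsim(\sum_{k\ne0}1/|k|)^2$. Thus $S_p\asymp\log^2l$.

## 7 RELATED WORK

The closest work is CGM [2], which introduced differential bounds for LDP streams. It handles one lag at a time and gives no lower bound for general protocols. Replacing the randomizer in Algorithm 1 by additive Gaussian noise gives an instance of the general form of CGM on the sampled timestamps. Bao et al. also suggest combining CGM with FAST [9]. Our result specifies a choice of timestamps and correlations for every pattern.

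Joseph et al. [12] study streams drawn from distributions that change rarely. Ohrimenko, Wirth and Wu [15] give an online pure-LDP randomizer for binary streams with few changes. These models restrict the number of changes, whereas ours restricts their size at each lag.

Edmonds, Nikolov and Ullman [8] characterize non-interactive LDP query release for general workloads, up to logarithmic losses, through approximate factorization norms. Nikolov and Tang [14] characterize unbiased mean estimation on general domains through enclosing ellipsoids, including in the non-interactive local model. Their dual formulation also involves a nuclear norm. These results cover more domains than ours. For stationary patterns, we obtain absolute constants, a small explicit program, and optimality against biased and interactive protocols for every $N\ge1$. Program (2) is a truncated relative of effective-resistance minimization [10].

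Ajtai, Komlós and Tusnády [1] proved that random matching in the square costs order $\sqrt{(\log N)/N}$ per pair. Bobkov and Ledoux [5] gave a Fourier proof, and Lemma 4.1 follows their smoothing approach. Borda and Cuenin [6] prove Fourier upper bounds on compact Lie groups and manifolds. Theorem 5.3 shows that, once the Laplacian is optimized, this method is sharp on every finite abelian group with any invariant metric, up to absolute constants and the additive $N^{-1/2}$ term. On a fine two-dimensional discrete torus, $S_N\asymp\log N$, which recovers the rate of [1].

## 8 CONCLUSION

For $\epsilon\le1$, $\delta\le1/n$ and $n\epsilon^2\ge d$, we determined the minimax error of LDP stream collection under every stationary pattern of differential bounds, up to absolute constants. In this range, interaction, offline access and approximate privacy together improve on one real-time pure mechanism by at most a constant factor. The constants in our lower bound are very large, and we have not optimized them.

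The proof uses stationarity through the group structure. Whether a similar characterization holds for bounds that depend on both timestamps remains open, as does the case of large $\epsilon$.
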